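# On a Short Proof that $\lfloor\log_2 N\rfloor+1$ Experiments Are Sufficient and in the Worst Case Necessary to Identify a Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Eberhardt, Glymour and Scheines that identifying a causal DAG on $N\ge 2$ variables takes exactly $\lfloor\log_2 N\rfloor+1$ experiments in the worst case. The lower bound covers strategies that adapt to earlier outcomes. Assign each variable a binary number that records the experiments in which it is not randomized. For sufficiency, the adjacencies observed for a pair spell out the number of whichever variable is the effect. For necessity, one extremal choice of causal order forces these numbers to be positive and strictly decreasing. The proof uses only the definition of d-separation and treats all $N$ alike. It also applies when only some experiments are permitted.

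## 1 THE PROBLEM

An investigator who can randomize many variables at once must decide which ones to randomize together. Randomizing a variable exposes its effects but conceals its causes, so several experiments are needed to see a whole causal structure. Eberhardt, Glymour and Scheines (2005) determined how many, assuming no latent variables, selection bias or feedback, and exact knowledge of the independence relations in each experiment. Their answer is $\lfloor\log_2 N\rfloor+1$ (their Theorems 3.3 and 3.5, restated as Theorem 1.1 of Eberhardt, 2008). They classify the tests that a pair of variables can undergo, halve the variables recursively, and treat powers of two separately. The last step of their argument is given in outline.

Later work uses *separating systems*, lists of experiments in which every two variables are at some point treated differently (Hyttinen, Eberhardt and Hoyer, 2013). Hauser and Bühlmann (2014) build such lists from binary digits, and obtain a matching lower bound by showing that an experiment can at best halve a largest unoriented clique in the worst case. Shanmugam et al. (2015, Theorem 2) come closest to our lower bound: they show that an adaptive strategy must produce a separating system on some complete DAG. These last two papers work within the theory of essential graphs and take the adjacencies as already known. They therefore give the lower bound $\lceil\log_2 N\rceil$, which is one too small for the present problem when $N$ is a power of two. We prove the exact bound directly from the following definitions.

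Let $G$ be an unknown directed acyclic graph (DAG) on a set $\mathbf V$ of $N\ge2$ variables. An *experiment* is a set $\mathbf I\subseteq\mathbf V$. Its members are *randomized* and the other variables are *free*. Passive observation, $\mathbf I=\emptyset$, counts as an experiment. The manipulated graph $G\setminus\mathbf I$ is obtained by deleting all edges directed into $\mathbf I$. Thus an edge survives exactly when its head is free.

The *outcome* of the experiment is the list of d-separation relations of $G\setminus\mathbf I$ (Pearl, 1988). An interior vertex of a path is a *collider* if both of its edges on the path point into it. A set $\mathbf Z$ *blocks* the path if it contains an interior non-collider, or if it contains neither some collider nor any descendant of that collider. For distinct $x,y\notin\mathbf Z$, we write $x\perp y\mid\mathbf Z$, and say that $\mathbf Z$ *d-separates* $x$ and $y$, if $\mathbf Z$ blocks every path between them. Two sets are d-separated when all pairs drawn from them are, so these pairwise statements determine the outcome.

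A *strategy* chooses each experiment as a function of the earlier outcomes. It *identifies* the DAGs on $\mathbf V$ if different DAGs always produce different sequences of outcomes. A strategy that uses at most $m$ experiments can be made to use exactly $m$ by repeating its last one. We seek the least $m$ for which an identifying strategy exists.

## 2 THE $N=3$ CASE

Number three variables in binary as $1=01$, $2=10$ and $3=11$. In experiment $t$, leave free the variables whose $t$-th digit is 1. So the first experiment randomizes variable 1, and the second randomizes variable 2. Suppose the true graph is $2\to1\to3$, and write a 1 whenever a pair is adjacent in the manipulated graph.

| Pair | Experiment 1 | Experiment 2 | Number spelled | Conclusion |
|---|---|---|---|---|
| $\{1,2\}$ | 0 | 1 | 1 | edge into 1 |
| $\{1,3\}$ | 1 | 1 | 3 | edge into 3 |
| $\{2,3\}$ | 0 | 0 | 0 | no edge |

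This works because the three variables have distinct nonzero numbers. Two digits leave no such number for a fourth variable.

That count does not yet give a lower bound, because on a favorable graph a repeated number or a zero does no harm. In the complete DAG with order $a,b,c$, randomizing $b$ reveals that $a\to c$, although $a$ and $c$ were treated alike. Nor is anything lost by always randomizing $a$, which has no causes to conceal. Moreover, the numbers that an adaptive strategy assigns depend on the true graph. The task is to find, for each strategy, one graph on which they must be distinct and nonzero.

## 3 THE NUMBER OF EXPERIMENTS FOR ARBITRARY $N$

The first lemma is the standard Markov property of a DAG. We include its proof to keep the argument self-contained.

**Lemma 3.1** *In a DAG, let $x,y\notin\mathbf Z$ be distinct. If $\mathbf Z$ contains all parents of $y$, and $\mathbf Z\cup\{x\}$ contains no descendant of $y$, then $x\perp y\mid\mathbf Z$. Consequently, two variables are adjacent if and only if no set d-separates them.*

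**Proof:** A path from $y$ to $x$ that starts with an edge into $y$ is blocked at a parent of $y$. A path that starts with an edge out of $y$ cannot be directed all the way to $x$. Its first collider is a descendant of $y$, and the path is blocked there.

Of two nonadjacent variables, one, say $x$, is not a descendant of the other, $y$. The parents of $y$ then d-separate them. An edge, on the other hand, cannot be blocked. □

**Theorem 3.2** *There is a fixed list of $\lfloor\log_2N\rfloor+1$ experiments that identifies every DAG on $N$ variables.*

**Proof:** Name the variables $1,\dots,N$, written with $\lfloor\log_2N\rfloor+1$ binary digits. In experiment $t$, leave free exactly those whose $t$-th digit is 1. For a pair $x,y$, form the binary number whose $t$-th digit is 1 exactly when $x$ and $y$ are adjacent in the $t$-th manipulated graph. By Lemma 3.1, the outcomes determine this number. Since an edge survives exactly when its head is free, the number is $y$ if $x\to y$, is $x$ if $y\to x$, and is $0$ if there is no edge. These three values are distinct. □

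For an ordering $\pi$ of the variables, let $G_\pi$ be the complete DAG with an edge from each variable to every later one. An experiment *treats two variables alike* if it randomizes both or neither.

**Lemma 3.3** *If an experiment $\mathbf I$ treats two consecutive variables of $\pi$ alike, then exchanging them in $\pi$ does not change its outcome on $G_\pi$.*

**Proof:** We claim that $x\perp y\mid\mathbf Z$ holds in $G_\pi\setminus\mathbf I$ if and only if the last member $w$ of $\{x,y\}\cup(\mathbf Z\setminus\mathbf I)$, in the order $\pi$, is randomized. This suffices, since the exchange can alter $w$ only by replacing one of the two exchanged variables with the other.

Say $x$ precedes $y$. If $w$ is free, then either $w=y$ and $x\to y$ is an edge, or $w\in\mathbf Z$ and $x\to w\leftarrow y$ is an unblocked path. If $w$ is randomized, then $w=y$, so $y$ has no parents. Its descendants are free and later than $w$, so none lies in $\mathbf Z\cup\{x\}$. Lemma 3.1 then gives $x\perp y\mid\mathbf Z$. □

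**Theorem 3.4** *Every strategy that identifies the DAGs on $N\ge2$ variables, adaptive or not, uses at least $\lfloor\log_2N\rfloor+1$ experiments in the worst case.*

**Proof:** Let the strategy use $m$ experiments. For each ordering $\pi$, run it on $G_\pi$ and record an $m\times N$ table $T(\pi)$. The entry in row $t$ and column $j$ is 1 if experiment $t$ leaves the $j$-th variable of $\pi$ free, and 0 otherwise.

*Choose $\pi=(v_1,\dots,v_N)$ so that $T(\pi)$, read row after row, is lexicographically largest.* Read its columns from top to bottom as binary numbers $c_1,\dots,c_N$. We show that

$$2^m>c_1>c_2>\dots>c_N>0 .$$

This gives $2^m>N$, which is the theorem. The first inequality holds because $c_1$ has $m$ digits.

To see that $c_j>c_{j+1}$, let $\pi'$ be $\pi$ with $v_j$ and $v_{j+1}$ exchanged, and compare the runs on $G_\pi$ and $G_{\pi'}$. They start with the same experiment. As long as the experiments treat $v_j$ and $v_{j+1}$ alike, the outcomes agree by Lemma 3.3, and hence so do the next experiments. The strategy distinguishes the two graphs, so there is a first experiment $t$ that treats these variables differently, and the runs share experiments $1,\dots,t$. Thus $T(\pi')$ agrees with $T(\pi)$ above row $t$, and in row $t$ the two unequal entries in columns $j$ and $j+1$ are exchanged. By maximality, these entries read $1,0$ in $T(\pi)$. They are the first digits at which $c_j$ and $c_{j+1}$ differ, so $c_j>c_{j+1}$.

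Finally, if $c_N=0$, then every experiment in the run on $G_\pi$ randomizes $v_N$. Deleting the edge $v_{N-1}\to v_N$ changes none of the manipulated graphs in that run. The resulting DAG therefore produces the same experiments and outcomes as $G_\pi$, a contradiction. □

Theorems 3.2 and 3.4 together establish the exact value $\lfloor\log_2N\rfloor+1$ for every $N\ge2$.

The same proofs cover restrictions on the experiments. Any list of experiments has a table as above, with a row for each experiment, a column for each variable, and a 1 wherever the variable is free.

**Corollary 3.5** *Suppose only certain subsets of $\mathbf V$ are permitted as experiments. An identifying strategy with $m$ experiments exists if and only if some fixed list of $m$ permitted experiments has a table with distinct nonzero columns.*

**Proof:** Given such a list, name each variable by its column and decode as in Theorem 3.2. Given a strategy, take the experiments it performs on the graph $G_\pi$ chosen in Theorem 3.4. □

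## 4 DISCUSSION

Several ingredients above are known.

- Binary labels are the usual way to construct separating systems, and Hauser and Bühlmann (2014) use them to select experiments. They also require that every variable be free at least once.
- The observation that an always randomized variable accounts for the extra experiment is due to Eberhardt et al. (2005).
- Cao et al. (2026) count distinct nonzero binary signatures to obtain the same number for fixed designs in a different model, causal representation learning from paired samples.
- Lemma 3.3 also follows from the fact that reversing a covered edge preserves Markov equivalence (Chickering, 1995). Covered edges underlie the lower bounds of Choo, Shiragur and Bhattacharyya (2022). Porwal, Srivastava and Sinha (2021) use a specially chosen topological ordering of a fixed DAG, found by an extremal argument, to bound the number of single-variable experiments.

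The step we have not found in earlier work is to maximize the strategy's own table over all causal orders. This selects the hard graph at once, so there is no need to track what the experimenter has learned, or to show that orientation rules can reveal nothing more. It also puts an always randomized variable, if there is one, last in the order, where it has a cause to conceal. Powers of two therefore need no separate treatment. On the sufficiency side, reading off the head of each edge replaces the classification of tests.

Eberhardt et al. also state a secondary result, their Theorem 3.7, for experiments of size at most $k<N/2$. It says that $(N/k-1)+\frac{N}{2k}\log_2k$ experiments are sufficient and in the worst case necessary. The necessity claim is false in general, as standard separating systems with small sets show (Katona, 1966; see also Shanmugam et al., 2015). For $N=16$ and $k=2$ the formula gives 11. But one can set one variable aside, divide the rest into five triples $\{a,b,c\}$, and perform the experiments $\{a,b\}$ and $\{b,c\}$ for each triple. The columns are distinct and nonzero, so these 10 experiments suffice. By Corollary 3.5, the correct value is the least number of rows in a binary table with $N$ distinct nonzero columns and at most $k$ zeros in each row.

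The lower bound also holds for a strategy that tosses coins and must succeed with probability one within $m$ experiments. There are finitely many DAGs, so some fixed sequence of tosses succeeds on all of them, and Theorem 3.4 applies. The *expected* number of experiments can be smaller: Hu, Li and Vetta (2014) achieve $O(\log\log N)$. Like the original theorem, the argument concerns exact independence information, and does not address sampling error, latent variables or feedback.
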